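# A Short Proof of the Error Radius Bound for Algebraic Soft-Decision Decoding of Reed-Solomon Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Algebraic Soft-Decision Decoding (ASD) of Reed-Solomon codes with proportional multiplicities. The channel is additive, zero is a most likely error value, and the positive error probabilities are not all equal unless the channel is noiseless. For this setting, Duggan and Barg found a radius within which the transmitted codeword is on the decoder's list. A short proof of their bound, with the same constants, is given directly from the definition of the decoder. It keeps the interpolation principle of Guruswami and Sudan, but uses neither the Koetter-Vardy threshold theorem nor a formula for the number of monomials of bounded weighted degree. For channels whose possible nonzero errors are equally likely, the same argument gives a radius that tends to the Guruswami-Sudan radius at every rate as the multiplicities grow.

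## I. Introduction

A Reed-Solomon (RS) code of length $n$ and dimension $k$ can be decoded uniquely up to half its minimum distance. Sudan [12] and Guruswami and Sudan (GS) [5] went further by fitting a bivariate polynomial to the received symbols and listing its roots. The GS decoder corrects fewer than $n-\sqrt{nk}$ errors. Larger radii have recently been reached by a different algorithm over fields of large characteristic [2], [6].

Koetter and Vardy [9] let the channel probabilities determine the interpolation multiplicities, and the resulting procedure is known as Algebraic Soft-Decision Decoding (ASD). Gross et al. [4] used the rule of scaling the probabilities and rounding them down. Jiang and Narayanan [7] studied the decoding region over binary channels. Duggan and Barg [3] obtained an explicit error radius for additive noise, which is the subject of this paper.

The only proof of their theorem known to us has two layers. The first is the threshold theorem of [9]. There, one counts the monomials of weighted degree at most $\delta$, defines the least $\delta$ for which this count exceeds the number of interpolation equations, and estimates that $\delta$ by an area comparison (the count and the definition are reproduced in [8, Sect. III]). The second layer, in [3], replaces the threshold condition by a sequence of stronger ones and restates it in terms of random variables.

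In Section III-B we give a single argument that is shorter than the second layer alone and does not invoke the first. Rounding costs less than one unit per coordinate, so the hypothesis gives at once a strict inequality between the score of the codeword and the number of equations. A division by $k$ then supplies enough monomials of weighted degree below the score. The exact count, the auxiliary degree and its estimate, the intermediate conditions and the random variables are all dispensed with.

The simplification lies in the execution, and the underlying principle is not new. Comparing unknowns with equations, and roots with degrees, comes from [5], [9], [12]. Taking the score itself as the degree bound follows the treatment of equal multiplicities in [5] and in the recent exposition [6, Sect. 3.1], which is the closest argument to ours. The inequality produced by our division is also known. It is weaker than [6, Fact 2.1], and estimates of its kind for lattice points in a simplex appear in [1], [10].

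Section II defines the decoder. Section III contains the proof, followed by an application of the same argument to high rates that is not needed for the main theorem.

## II. Decoding of RS Codes

### A. Notation

Let $x_1,\dots,x_n$ be distinct elements of $\mathbb F_q$; in [3] they are the $q-1$ nonzero elements. For $1\le k\le n$, the RS code of rate $R=k/n$ consists of the vectors
$$\operatorname{eval}(f)=(f(x_1),\dots,f(x_n)),\qquad f\in\mathbb F_q[X],\quad \deg f<k .$$

The weighted degree of $X^uY^v$ is $u+(k-1)v$. For a nonzero $Q\in\mathbb F_q[X,Y]$, let $\operatorname{wdeg}Q$ be the largest weighted degree of its monomials. Thus $\deg Q(X,f(X))\le\operatorname{wdeg}Q$ whenever $\deg f<k$.

We say that $Q$ *vanishes to order $m$* at $(x,b)$ if its expansion in the products $(X-x)^u(Y-b)^v$ contains only terms with $u+v\ge m$. This amounts to $m(m+1)/2$ homogeneous linear equations on the coefficients of $Q$, one for each pair of nonnegative integers with $u+v<m$.

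### B. The ASD Algorithm

A codeword $\boldsymbol c$ is received as $\boldsymbol y=\boldsymbol c+\boldsymbol e$, where the errors $e_i$ are drawn from a distribution $p$ on $\mathbb F_q$. With uniform input symbols, the posterior probability that $c_i=y_i-a$ equals $p(a)$. Fix a positive integer $\lambda$, the *complexity factor*, and put
$$\mu(a)=\lfloor\lambda p(a)\rfloor ,\qquad a\in\mathbb F_q .$$

*Definition 1* ([9], with the multiplicities of [3], [4]): The decoder finds a nonzero polynomial $Q$ of least weighted degree that vanishes to order $\mu(a)$ at $(x_i,y_i-a)$ for all $i$ and $a$. Ties are broken arbitrarily. Its list consists of the codewords $\operatorname{eval}(f)$, $\deg f<k$, for which $Q(X,f(X))=0$.

The number of equations imposed on $Q$ is the *cost*
$$\mathcal C=\frac n2\sum_{a\in\mathbb F_q}\mu(a)\big(\mu(a)+1\big).$$
The order prescribed at $(x_i,c_i)$ is $\mu(e_i)$. The sum of these orders is the *score* of the transmitted codeword,
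$$S=\sum_{i=1}^n\mu(e_i).$$

## III. ASD Error Correction Performance

### A. Setting

The bound depends on the channel through
$$p_{\max}=\max_a p(a),\qquad p_{\min}=\min_{a:\,p(a)>0}p(a),\qquad \gamma=\sum_a p(a)^2,$$
with $p_{\min}=0$ for the noiseless channel. As in [3], we assume that $p_{\max}>p_{\min}$ and $p(0)=p_{\max}$. The second assumption says that the hard decision is a most likely symbol; in [3] it is made within the proof. Since $\boldsymbol y$ is an output of the channel on input $\boldsymbol c$, every $e_i$ has positive probability, so $p(e_i)\ge p_{\min}$.

### B. Error Radius

**Theorem 1** (Duggan and Barg [3, Theorem 1]): *Consider an additive channel with $p(0)=p_{\max}>p_{\min}$. Let a codeword $\boldsymbol c$ of an RS code of rate $R$ be received as $\boldsymbol y$, and let $t$ be the Hamming distance between them. If*
$$\frac tn\le\frac{p_{\max}-\sqrt{R\left(\gamma+\frac1\lambda\right)}-\frac1\lambda}{p_{\max}-p_{\min}},\tag{1}$$
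*then the decoder with complexity factor $\lambda$ places $\boldsymbol c$ on its list.*

*Proof:* (a) We have $p(e_i)=p_{\max}$ in $n-t$ coordinates and $p(e_i)\ge p_{\min}$ in the others. By $\lfloor z\rfloor>z-1$ and (1),
$$S>\lambda\big((n-t)p_{\max}+tp_{\min}\big)-n\ge\lambda n\sqrt{R(\gamma+1/\lambda)} .$$
Squaring gives
$$S^2>kn\sum_a\lambda p(a)\big(\lambda p(a)+1\big)\ge 2k\,\mathcal C .$$

(b) To each of the $S(S+1)/2$ pairs of nonnegative integers with $u+v<S$, assign the monomial $X^uY^{\lfloor v/k\rfloor}$. Its weighted degree is at most $u+v<S$, and no monomial arises from more than $k$ pairs. We obtain at least $S(S+1)/(2k)>\mathcal C$ distinct monomials, so some nonzero linear combination of them satisfies the $\mathcal C$ equations. By minimality, $\operatorname{wdeg}Q<S$.

(c) Let $\boldsymbol c=\operatorname{eval}(f)$. Since $X-x_i$ divides $f(X)-c_i$, setting $Y=f(X)$ in the expansion of $Q$ at $(x_i,c_i)$ makes every term a multiple of $(X-x_i)^{\mu(e_i)}$. Thus $Q(X,f(X))$ has degree less than $S$ and is divisible by $\prod_i(X-x_i)^{\mu(e_i)}$, which has degree $S$. It is therefore zero. ∎

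The proof holds over every finite field, for all $\lambda\ge1$ and all $k\ge1$. It also contains the threshold theorem of [9]: for $k\ge2$, dividing by $k-1$ instead of $k$ in (b) shows that $S(S+1)>2(k-1)\mathcal C$ suffices for $\boldsymbol c$ to be listed.

The next example shows that any proof of Theorem 1 must establish the GS radius along the way.

*Example 1:* Let $\lambda\ge2$ and $0<\epsilon<1/\lambda$. Take $p(0)=1-\epsilon$ and $p(a)=\epsilon/(q-1)$ for $a\neq0$. Every vector $\boldsymbol y$ can be received, $\mu(0)=\lambda-1$, and $\mu(a)=0$ for $a\ne0$. Definition 1 is then GS decoding with multiplicity $\lambda-1$. The right-hand side of (1) tends to $1-\sqrt R$ as $\epsilon\to0$ and $\lambda\to\infty$.

### C. The Radius at High Rates

The bound (1) can fall below the GS radius at high rates. It is suggested in [3] that this reflects the estimates used, and that the true radius is close to or above the GS radius. For the channels in the examples of [3], we can confirm this by running step (b) with all multiplicities lowered by a constant. The decoder is left unchanged.

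The device is a factor that depends only on $X$. Such factors of the coefficients of $Q$ have been used before to reduce the complexity of interpolation [8], [11].

**Proposition 1:** *Let $s\ge0$ be an integer and put $\mu_s(a)=\max(\mu(a)-s,0)$. The decoder of Definition 1 lists $\boldsymbol c$ if*
$$S-ns>\sqrt{kn\sum_a\mu_s(a)\big(\mu_s(a)+1\big)}.\tag{2}$$

*Proof:* Apply the count in (b) with $S-ns$ and $\mu_s$ in place of $S$ and $\mu$. It gives a nonzero $P$ with $\operatorname{wdeg}P<S-ns$ that vanishes to order $\mu_s(a)$ at every $(x_i,y_i-a)$. The product $P\prod_i(X-x_i)^s$ vanishes there to order $\mu_s(a)+s\ge\mu(a)$, and its weighted degree is less than $S$. Hence $\operatorname{wdeg}Q<S$ by minimality, and (c) applies. ∎

**Corollary 1:** *In the setting of Theorem 1, suppose that $p(a)\in\{0,p_{\min}\}$ for all $a\ne0$, and that $d=\lfloor\lambda p_{\max}\rfloor-\lfloor\lambda p_{\min}\rfloor\ge1$. Then $\boldsymbol c$ is on the list whenever*
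$$\frac tn<1-\sqrt{R\left(1+\frac1d\right)}.\tag{3}$$

*Proof:* Take $s=\lfloor\lambda p_{\min}\rfloor$. Then $\mu_s(0)=d$, all other values of $\mu_s$ are zero, and $S-ns=(n-t)d$. Condition (2) becomes (3). ∎

The corollary covers the typewriter, two-error and $q$-ary symmetric channels of [3]. Since $d\to\infty$ with $\lambda$, the bound (3) tends to $1-\sqrt R$ at every rate. Other choices of $s$ can give more.

*Example 2:* Consider the $[255,204]$ code over $\mathbb F_{256}$ and the typewriter channel, in which $p(0)=0.8$ and a single nonzero error has probability $0.2$. Let $\lambda=1000$. Theorem 1 covers $t\le25$. The GS guarantee in its sharper form, $t<n-\sqrt{n(k-1)}$, covers $t\le27$. With $s=100$, the nonzero values of $\mu_s$ are $700$ and $100$, and (2) reads
$$178500-600t>\sqrt{204\cdot255\cdot500800}\approx161405.1 .$$
This holds for all $t\le28$.

## IV. Conclusion

The error radius of Duggan and Barg follows from the definition of the decoder by one rounding estimate, one division by $k$, and one count of roots. Lowering all multiplicities by a constant in the same argument recovers the GS radius, in the limit of large $\lambda$, when the possible nonzero errors are equally likely.

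The error exponents and multivariate statements of [3] are separate results and are not treated here. We have not determined the exact radius of ASD for a general additive channel.

## References

[1] A. G. Beged-Dov, "Lower and upper bounds for the number of lattice points in a simplex," *SIAM J. Appl. Math.*, vol. 22, pp. 106–108, 1972.

[2] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, "Algorithmic list decoding of Reed-Solomon codes up to capacity," arXiv:2609.08005, 2026.

[3] A. Duggan and A. Barg, "Performance analysis of algebraic soft-decision decoding of Reed-Solomon codes," arXiv:cs/0701018, 2007.

[4] W. Gross, F. Kschischang, R. Koetter, and G. Gulak, "Applications of algebraic soft-decision decoding of Reed-Solomon codes," *IEEE Trans. Commun.*, vol. 54, no. 7, pp. 1224–1234, 2006.

[5] V. Guruswami and M. Sudan, "Improved decoding of Reed-Solomon and algebraic-geometry codes," *IEEE Trans. Inform. Theory*, vol. 45, no. 6, pp. 1757–1767, 1999.

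[6] P. Harsha, M. Kumar, and R. Saptharishi, "Reed-Solomon codes at capacity: Algorithmic list-decoding and proximity gaps," arXiv:2610.08610, 2026.

[7] J. Jiang and K. R. Narayanan, "Performance analysis of algebraic soft decoding of Reed-Solomon codes over binary symmetric and erasure channels," arXiv:cs/0506072, 2005.

[8] R. Koetter, J. Ma, and A. Vardy, "The re-encoding transformation in algebraic list-decoding of Reed-Solomon codes," arXiv:1005.5734, 2010.

[9] R. Koetter and A. Vardy, "Algebraic soft-decision decoding of Reed-Solomon codes," *IEEE Trans. Inform. Theory*, vol. 49, no. 11, pp. 2809–2825, 2003.

[10] S. Kopparty, "List-decoding multiplicity codes," *Theory of Computing*, vol. 11, pp. 149–182, 2015.

[11] C. Senger, "Prefactor reduction of the Guruswami-Sudan interpolation step," arXiv:1309.7901, 2013.

[12] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *J. Complexity*, vol. 13, no. 1, pp. 180–193, 1997.
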